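\documentclass{article}
\usepackage{times,paralist,framed}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\def\Gain{\operatorname{Gain}}
\def\Explore{\textsc{Explore}}
\def\Solve{\textsc{Solve}}

\begin{document}

\title{Learning Any Class of Uniform Hypergraphs\\ within a Constant per Edge of the Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge-detecting query asks whether a set of vertices contains an edge of a hidden hypergraph. We show that every class $H$ of $r$-uniform hypergraphs can be learned deterministically with $\log_2|H|+O_r(d+1)$ such queries, where $d$ is the number of edges of the target. In particular, $d$ defective edges in any $r$-uniform hypergraph with $N$ edges can be found with $d(\log_2(N/d)+O_r(1))$ tests. This extends to every $r$ the bound conjectured by Du and Hwang and proved for graphs by Johann. The proof treats identification as a simultaneous learning and covering problem. We also show that the constant must grow with $r$.
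\end{abstract}

\section{Introduction}

Suppose a laboratory has a collection of compounds, some unknown triples of which react. An experiment mixes any number of compounds and shows only whether the mixture contains a reacting triple. In the simplest problem of this kind, group testing, it is single compounds that react. There the number of experiments is known quite precisely: $d$ reacting compounds among $N$ can be found with $\log_2\binom Nd+O(d)$ experiments \cite{hwang}. The first term is the \emph{counting bound}, which no strategy can beat, so the overhead is constant per item found.

Triples bring a new difficulty. A reacting compound can be put away once it is found. The members of a reacting triple cannot, because they may belong to other reacting triples. Yet any later mixture that contains all three gives no information. Each discovery therefore restricts the experiments that remain useful. For reacting pairs the overhead is still constant per discovery, as Du and Hwang conjectured \cite{duhwang} and Johann proved \cite{johann}. Whether the same holds for reacting sets of every fixed size $r$ has, to our knowledge, remained open. The general bounds that we know of either lose a multiplicative factor or have an overhead polynomial in $d$, with a degree that grows with $r$.

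We approach the question as a \emph{learning and covering problem} in the sense of Guillory and Bilmes \cite{issc}. Learning means finding the reacting sets. Covering means placing every other $r$-set inside a mixture that does not react. Which sets need covering, and which mixtures can be used, depends on what has yet to be learned. The idea we take from \cite{issc} is to pursue the two goals together and to count progress on either in a single account. In our setting a discovery may ruin a partly completed cover. We schedule the covering so that ruined work is always paid for by the discoveries that ruin it.

This answers the question for every $r$, and it gives more. The prior knowledge about the reacting sets may be an arbitrary hypothesis class or an arbitrary distribution, and the overhead above the information-theoretic cost is still constant per discovery. The algorithm does not need to know $d$. Our constant is large, $r^{O(r^2)}$, and we show that it cannot be smaller than $\Omega(r)$.

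\section{Background}

\subsection{Searching for Defective Edges}

We identify a hypergraph on a finite vertex set $X$ with its set of edges. It is \emph{$r$-uniform} if every edge has exactly $r$ vertices. An \emph{edge-detecting query} to a hypergraph $h$ is a set $S\subseteq X$. The answer is positive if $S$ contains an edge of $h$ and negative otherwise. We write $O_r(\cdot)$ when the implied constant depends only on $r$.

\begin{leftbar}
\noindent\textbf{\large Edge Search}\\
\textbf{Given:} An $r$-uniform host hypergraph $E$ with $N$ edges, containing an unknown set $h^*\subseteq E$ of $d$ defective edges\\
\textbf{Repeat:} Make an edge-detecting query to $h^*$\\
\textbf{Until:} $h^*$ is determined\\
\textbf{Objective:} Minimize the worst case number of queries
\end{leftbar}

At least $\log_2\binom Nd\geq d\log_2(N/d)$ queries are needed. For $d=1$, Damaschke \cite{damaschke} (for graphs) and Triesch \cite{triesch} (in general) showed that $\lceil\log_2N\rceil+r-1$ queries suffice. The Du--Hwang bound for general $d$ is
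\begin{equation}
d\,\bigl(\log_2(N/d)+c\bigr), \label{dheq}
\end{equation}
with $c$ independent of $d$ and of the host. Johann \cite{johann} proved the bound $d(\lceil\log_2(N/d)\rceil+7)$ for $r=2$. Chen and Hwang \cite{chenhwang} obtained $d\lceil\log_2N\rceil+O_r(d^r)$ for hosts with edges of size at most $r$. We understand that the thesis of Emonts \cite{emonts} establishes \eqref{dheq} for $r=3$. We have not been able to consult it, and we claim no novelty for \eqref{dheq} when $r\leq3$.

\subsection{Interactive Submodular Set Cover}

In interactive submodular set cover \cite{issc}, each hypothesis $h$ in a finite class $H$ has a monotone submodular objective $F_h$ on sets of question-response pairs. One must collect pairs $\hat S$ with $F_{h^*}(\hat S)\geq\alpha$ for the unknown target $h^*$. The \emph{version space} is the set of hypotheses consistent with $\hat S$.

Guillory and Bilmes average the objectives, truncated at $\alpha$, and treat a hypothesis that has left the version space as fully covered. An answer can then make progress either by covering or by eliminating hypotheses. For integral objectives and integer $\alpha$, their greedy algorithm has cost at most
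\begin{equation}
GCC\cdot\bigl(1+\ln(\alpha|H|)\bigr). \label{gcceq}
\end{equation}
The general cover cost $GCC$ is the cost of reaching the combined goal when all answers are known in advance. It is maximized over all assignments of answers, including those that fit no hypothesis in $H$. This quantity descends from the extended teaching dimension \cite{hegedus,hanneke}.

\section{Problem Statement}

We allow any prior knowledge about the target, expressed as weights on a hypothesis class.

\begin{leftbar}
\noindent\textbf{\large Learning a Class of Uniform Hypergraphs}\\
\textbf{Given:}
\begin{compactitem}
\item A class $H$ of $r$-uniform hypergraphs on $X$, with $r\geq1$, containing an unknown target $h^*$
\item Weights $\pi(h)>0$ with $\sum_{h\in H}\pi(h)\leq1$
\end{compactitem}
\textbf{Repeat:} Make an edge-detecting query to $h^*$\\
\textbf{Until:} $h^*$ is determined\\
\textbf{Objective:} For every target, use few queries beyond $\log_2(1/\pi(h^*))$
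\end{leftbar}

Throughout, $n=|X|$ and $d=|h^*|$. The learner is not told $d$.

\subsection{Connection to Edge Search}

Let $H$ consist of all subsets of the host, and put
\begin{equation}
\pi(h)\triangleq 2^{-|h|-1}\Big/\binom N{|h|}. \label{prioreq}
\end{equation}
These weights sum to less than one. Since $\binom Nd\leq(3N/d)^d$, for $d\geq1$ we have
\begin{equation}
\log_2(1/\pi(h^*))\leq d\,\bigl(\log_2(N/d)+4\bigr). \label{codeeq}
\end{equation}
An overhead of $O_r(d)$ in our problem therefore implies \eqref{dheq}.

\subsection{Connection to Query Learning}

Edge-detecting queries to an $r$-uniform hypergraph are membership queries to a monotone DNF whose terms all have length $r$. Angluin and Chen learn graphs with $O(\log n)$ queries per edge \cite{acgraph}. They learn $r$-uniform hypergraphs by a randomized algorithm with $O(2^{4r}d\cdot\mathrm{poly}(r,\log n))$ queries \cite{achyper}. Chang, Fu and Shih \cite{cfs} use $dr\log n+(6e)^rd^{(r+1)/2}$ queries. D'yachkov et al.\ \cite{dyachkov} reach the counting bound asymptotically when $d$ and $r$ are fixed. Non-uniform hypergraphs are studied in \cite{abm,bhw}.

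Other work designs algorithms for particular classes, such as Hamiltonian cycles \cite{gk} and matchings \cite{matching}. Arbitrary classes with $r=1$ are considered in \cite{gls}. Our bound applies to all classes of uniform hypergraphs at once. Its leading constant is one, and its overhead is linear in $d$ and independent of $n$.

\subsection{Connection to Interactive Submodular Set Cover}

Let $F_h(\hat S)$ count the $r$-subsets of $X$ that are edges of $h$ or lie inside a negative query of $\hat S$, and let $\alpha=\binom nr$. This is a coverage function, so it is monotone and submodular. If $h$ is in the version space and $F_h(\hat S)=\alpha$, then $h$ is exactly the family of $r$-sets that lie in no negative query. Meeting the covering goal for the whole version space therefore identifies the target. Such covers are the \emph{independent covering families} of \cite{achyper}.

The guarantee \eqref{gcceq} multiplies a covering cost by a learning cost. Since $GCC$ can be of order $rd$ (Section \ref{rsec}), we need to add the two costs instead. As in \cite{issc}, we measure learning by the shrinking of the version space, and we bound covering against an oracle that need not agree with any member of $H$. The new ingredient is the schedule that keeps the covering cost linear.

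Several smaller ingredients also have precedents. Partitions into sets that contain no edge are used for graphs in \cite{johann,acgraph}. Frequent vertices are treated separately in \cite{abm}. Kannan, Mathieu and Zhou \cite{kmz} reconstruct graphs, with a different oracle, by queries that either confirm non-edges or reveal an edge.

\section{Example}

This section is informal and is not used in the proofs. Let $r=3$, and suppose that $k$ edges are known and are spread evenly over the vertices. Cut $X$ at random into $t\approx k^{1/3}$ blocks, and call a union of three blocks a cell. There are about $k$ cells, and every triple lies in one. A typical cell contains $O(1)$ known edges, which can be avoided with $O(1)$ queries. If no other edges exist, we can hope to confirm this with $O(k)$ queries.

Now suppose other edges do exist. A new edge that meets three blocks lies in one cell. One that meets two blocks lies in about $t$ cells, and one inside a single block lies in about $t^2$ cells. So roughly $t$ new edges can spoil a plan of size $t^3$. If they appear after much of the plan has been carried out, they are far too few to pay for a new plan.

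The remedy is to look for the most damaging edges first. We check single blocks, at cost about $t$, then pairs of blocks, at cost about $t^2$, and only then the cells. If the first stage finds $t$ new edges, or the second finds $t^2$, we start again. In either case the discarded work is proportional to the number of edges found.

A second difficulty is that the new edges may be concentrated in a few pairs of blocks. Learning everything in such a pair is as hard as the original problem. We therefore give each block $Z$ its own partition of the remaining vertices, and we cut a part of that partition whenever it interacts too strongly with $Z$. The vertex at which a cut occurs is set aside. If $Z$ contains no edge and $v$ has been set aside, then every edge in $Z\cup\{v\}$ passes through $v$. Finding those edges is a problem about graphs, so we can use induction on the edge size.

\section{Additive Guarantee}

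The algorithm keeps a list of known edges and works through one operation. A \emph{probe} takes a set $S$ that contains no known edge. If $S$ contains no edge at all, the probe reports that $S$ is \emph{clean}. Otherwise it returns an edge inside $S$, which is necessarily new and is added to the list.

We first show that, apart from $O(r)$ queries, a probe is paid for by the shrinking of the version space. We then show that $O_r(d+1)$ probes find all the edges, no matter which edges the probes return.

\subsection{Learning}

The next lemma locates an edge one vertex at a time, as in single edge search \cite{triesch}. It uses the alphabetic code of Gilbert and Moore \cite{gm}, with weights taken from the version space.

\begin{lma}\label{probelma}
A probe can be carried out with one query if $S$ is clean, and otherwise with at most
\[ 1+2r+\log_2\bigl(\pi(V)/\pi(V')\bigr) \]
queries. Here $V$ and $V'$ are the version spaces before and after the probe.
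\end{lma}

\begin{proof}
We first recall the search rule. Suppose an unknown integer takes one of finitely many values $x$, with positive weights $p_x$ summing to one. Lay out intervals of lengths $p_x$ in order in $[0,1)$, and locate the midpoint of the true interval by repeatedly bisecting $[0,1)$. Each bisection needs at most one threshold comparison on the integer. If the true value is $x$, then after $\lceil\log_2(1/p_x)\rceil+1$ bisections the remaining range has length at most $p_x/2$, so it contains no other midpoint. Thus at most $\log_2(1/p_x)+2$ comparisons are used.

Now query $S$, and stop if the answer is negative. Otherwise write $S=\{v_1,\dots,v_m\}$ and $S_x=\{v_1,\dots,v_x\}$. We maintain an index $y$ and a set $P\subseteq S\setminus S_y$ such that, for every $h$ in the version space, $P\cup S_y$ contains an edge of $h$ and every such edge contains $P$. Initially $P=\emptyset$ and $y=m$.

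While $|P|<r$, let $x(h)$ be the least $x$ for which $P\cup S_x$ contains an edge of $h$. Then $1\leq x(h)\leq y$, and the query $P\cup S_x$ tells us whether $x(h^*)\leq x$. Find $x=x(h^*)$ by the rule above, with $p_x$ the fraction of the weight of the current version space that has $x(h)=x$. This multiplies the weight of the version space by $p_x$. For each remaining $h$, every edge in $P\cup S_x$ contains $v_x$. So we may add $v_x$ to $P$ and set $y=x-1$.

After $r$ steps $P$ is an edge of $h^*$. The terms $\log_2(1/p_x)$ telescope, which gives the bound.
\end{proof}

\subsection{Covering}

The class $H$ plays no part in this subsection. Fix $r$. For the induction we need to allow known edges that are larger than the unknown ones. For $0\leq j\leq r$, a \emph{$j$-instance} is a hypergraph on a finite set $X$ together with a set $K$ of known edges, such that
\begin{compactitem}
\item every unknown edge has exactly $j$ vertices, and
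\item every known edge has between $j$ and $r$ vertices.
\end{compactitem}
The symbol $K$ always refers to the edges known at the current moment. We will construct a procedure $\Solve_j$ with the following guarantee.

\begin{thm}\label{coverthm}
Let $c_j\triangleq(6r)^{2j(j+1)}$. On any $j$-instance, and for any valid answers to its probes, $\Solve_j$ terminates with all edges known. At every moment it has made at most $c_j(|K|+1)$ probes.
\end{thm}

For $j=0$ the only possible unknown edge is $\emptyset$. So $\Solve_0$ probes $\emptyset$ unless it is already a known edge, and the theorem holds. For the rest of this subsection, fix $j\geq1$ and assume the theorem for all smaller values.

Call $Z\subseteq X$ \emph{$q$-complete} if $Z$ is clean and every edge $e$ with $|e\setminus Z|\leq q$ is known. This property passes to subsets of $Z$ and to smaller $q$, and it persists as $K$ grows. A set is $0$-complete exactly when it is clean. Our aim is to make $\emptyset$ $j$-complete.

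Suppose that $1\leq q\leq j$, that $Z$ is $(q-1)$-complete, and that $F\subseteq X\setminus Z$ has $q$ vertices. The \emph{link} of $F$ in $Z$ has vertex set $Z$ and edges $e\setminus F$ for the edges $e\subseteq Z\cup F$. Its known edges are those that come from $K$. Every unknown edge inside $Z\cup F$ has at least $q$ vertices outside $Z$, so it contains $F$. The link is therefore a $(j-q)$-instance. A probe of $S$ in the link is carried out by probing $S\cup F$.

To measure how much the known edges obstruct a set, we use an integer scale $t\geq2$ and define
\[ W(Z)\triangleq\sum_{e\in K}t^{-|e\setminus Z|}. \]
For $C\subseteq X\setminus Z$, define
\[ \Gain_Z(C)\triangleq W(Z\cup C)-W(Z)=\sum_{e\in K}t^{-|e\setminus Z|}\bigl(t^{|e\cap C|}-1\bigr). \]

\begin{lma}\label{gainlma}
The gain has the following properties.
\begin{compactenum}[(a)]
\item It does not decrease as $K$ grows. If $C_1,\dots,C_m$ are disjoint subsets of $C$, then $\sum_i\Gain_Z(C_i)\leq\Gain_Z(C)$.
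\item If $Z$ is clean and $\Gain_Z(C)<1/2$, then $Z\cup C$ contains no known edge.
\item $X\setminus Z$ has a partition into at most $rt$ blocks with total gain at most $2rt\,W(Z)$.
\end{compactenum}
\end{lma}

\begin{proof}
(a) Each term of the sum is nonnegative and monotone in $C$. Also $t^{a+b}-1\geq(t^a-1)+(t^b-1)$ for $a,b\geq0$.

(b) A known edge $e\subseteq Z\cup C$ is not contained in $Z$. It would contribute $1-t^{-|e\setminus Z|}\geq1/2$.

(c) Assign the vertices independently and uniformly to $rt$ blocks. For a given block $C$ and $e\in K$,
\[ \mathbb E\,t^{|e\cap C|}=\Bigl(1+\frac{t-1}{rt}\Bigr)^{|e\setminus Z|}\leq(1+1/r)^r<3. \]
The expected gain of each block is thus at most $2W(Z)$, and some assignment has total gain at most $2rt\,W(Z)$.
\end{proof}

\begin{algorithm}[t]
\caption{$\Solve_j$, for $j\geq1$}
\label{solvealg}
\begin{algorithmic}[1]
\REPEAT
\STATE $t\Leftarrow$ the least integer $t\geq2$ with $t^j\geq|K|$
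\STATE Call $\Explore(\emptyset,j)$
\UNTIL{the call succeeds}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Explore(Z,q)$, for $q\geq1$, subject to the failure and restart rules}
\label{explorealg}
\begin{algorithmic}[1]
\STATE $\mathcal P_0\Leftarrow$ a partition of $X\setminus Z$ as in Lemma \ref{gainlma}(c); \ $U\Leftarrow\emptyset$
\FOR{stage $s=0,\dots,q-1$}
\STATE $\mathcal P_{s+1}\Leftarrow\emptyset$
\FOR{each block $C\in\mathcal P_s$}
\STATE $R\Leftarrow C$, listed in any order
\WHILE{$R\neq\emptyset$}
\STATE $P\Leftarrow$ the longest prefix of $R$, possibly empty, with $\Gain_Z(P)<1/2$
\STATE Call $\Explore(Z\cup P,s)$
\IF{the call succeeds}
\STATE Remove $P$ from $R$, and add $P$ to $\mathcal P_{s+1}$ if $P\neq\emptyset$
\STATE If $R\neq\emptyset$, move the first vertex of $R$ to $U$
\ENDIF
\ENDWHILE
\ENDFOR
\ENDFOR
\STATE \emph{Final step:} for each $F\subseteq U$ with $|F|=q$, run $\Solve_{j-q}$ on the link of $F$ in $Z$
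\end{algorithmic}
\end{algorithm}

Algorithm \ref{solvealg} chooses a scale and calls $\Explore(Z,q)$, which tries to make $Z$ $q$-complete. For $q=0$, $\Explore$ consists of a single probe of $Z$. For $q\geq1$ it is Algorithm \ref{explorealg}. Its recursive calls to $\Explore$ use the same scale, while each run of $\Solve$ on a link chooses its own scales. Two rules interrupt the work. Both count new edges found at any depth of the recursion.
\begin{compactitem}
\item \textbf{Failure.} As soon as $t^q$ new edges have been found since a call $\Explore(Z,q)$ began, that call stops and \emph{fails}. A call that reaches its end without failing \emph{succeeds}.
\item \textbf{Restart.} As soon as $t^{s+1}$ new edges have been found during one execution of stage $s$, the call returns to line 1. Its count for the failure rule is not reset.
\end{compactitem}
An interruption abandons all subcalls in progress, but the edges found remain known. If several rules apply at once, the outermost call takes precedence, and within a call failure takes precedence. We refer to the execution of the stages after one visit to line 1 as an \emph{attempt}.

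A call $\Explore(Z,0)$ is \emph{admissible} if $Z$ contains no known edge. A call with $1\leq q\leq j$ is admissible if, when it begins, $Z$ is $(q-1)$-complete and
\[ W(Z)\leq2(j-q)+1. \]
Every new edge found during such a call has $|e\setminus Z|\geq q$, and at most $t^q$ are found. So throughout the call
\begin{equation}
W(Z)\leq2(j-q)+2\leq2r. \label{weighteq}
\end{equation}
This is why damaging edges are looked for first. Once $Z$ is $(q-1)$-complete, it takes $t^q$ discoveries to raise its weight by one.

We begin the analysis with correctness.

\begin{lma}\label{correctlma}
An admissible call $\Explore(Z,q)$ makes only admissible calls in its stages, and it terminates. If it succeeds, then $Z$ is $q$-complete. Moreover, for $1\leq s\leq q$ and $C\in\mathcal P_s$, the set $Z\cup C$ is $(s-1)$-complete.
\end{lma}

\begin{proof}
We use induction on $q$. The case $q=0$ is immediate, so let $q\geq1$ and consider the stages of an attempt in order.

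The calls in stage $0$ are admissible by Lemma \ref{gainlma}(b). For $s\geq1$, each $C\in\mathcal P_s$ comes from a successful call $\Explore(Z\cup C,s-1)$, so $Z\cup C$ is $(s-1)$-complete. The same is then true of $Z\cup P$ for $P\subseteq C$. By \eqref{weighteq} and $s\leq q-1$, a call in stage $s$ has
\[ W(Z\cup P)<2(j-q)+5/2\leq2(j-s)+1. \]
Hence it is admissible.

Each failed subcall and each restart finds a new edge, and each successful subcall shortens $R$. The final step terminates by the assumption on smaller $j$. So the call terminates.

Suppose it succeeds, and let $e$ be an edge with $|e\setminus Z|=q$. The blocks of $\mathcal P_q$ together with $U$ partition $X\setminus Z$. If $e$ meets a block $C\in\mathcal P_q$, then $|e\setminus(Z\cup C)|\leq q-1$, so $e$ is known. Otherwise $F=e\setminus Z$ is a $q$-subset of $U$, and $e$ is known after the final step. Edges with $|e\setminus Z|<q$ were known at the start.
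\end{proof}

We next show that an attempt makes only $O_r(t)$ cuts, wherever the new edges are placed. Put $B\triangleq11r^3$.

\begin{lma}\label{countlma}
In any attempt of an admissible call with $q\geq1$, each stage has at most $Bt$ successful subcalls, and $|U|\leq Bt$.
\end{lma}

\begin{proof}
Let $\Phi_s=\sum_{C\in\mathcal P_s}\Gain_Z(C)$. At the start of stage $0$ we have $\Phi_0\leq4r^2t$, by Lemma \ref{gainlma}(c) and \eqref{weighteq}.

Consider a new edge $e$ found during stage $s$. It satisfies $|e\setminus(Z\cup C)|\geq s$ for every $C\in\mathcal P_s$. This is trivial for $s=0$ and follows from Lemma \ref{correctlma} otherwise. So $e$ adds at most $t^{-s}$ to the gain of each of the at most $r$ blocks it meets, and nothing to the others. By the restart rule, $\Phi_s$ grows by at most $rt$ during the stage. At the end of the stage $\Phi_{s+1}\leq\Phi_s$, by Lemma \ref{gainlma}(a). There are at most $r$ stages, so
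\[ \Phi_s\leq5r^2t\quad\text{throughout stage }s. \]

Suppose a vertex $v$ is moved to $U$ after the prefix $P$. When $P$ was chosen we had $\Gain_Z(P\cup\{v\})\geq1/2$, and this remains true as $K$ grows. Within a stage, these sets $P\cup\{v\}$ are disjoint, and each lies in a block of $\mathcal P_s$. By Lemma \ref{gainlma}(a), a stage therefore moves at most $10r^2t$ vertices. This gives $|U|\leq10r^3t$.

Each successful subcall either finishes a block or is followed by a move to $U$. So stage $s$ has at most $|\mathcal P_s|+10r^2t$ successful subcalls, and this number also bounds $|\mathcal P_{s+1}|$. Starting from $|\mathcal P_0|\leq rt$, all these numbers are at most $rt+10r^3t\leq Bt$.
\end{proof}

Now we charge the discarded work to the edges that were learned.

\begin{lma}\label{costlma}
An admissible call $\Explore(Z,q)$ makes at most $A_qt^q$ probes, whether it succeeds, fails or is abandoned, where
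\[ A_q\triangleq3r(9B)^qc_{j-1}. \]
\end{lma}

\begin{proof}
We use induction on $q$. For $q=0$ there is one probe. Let $q\geq1$.

An execution of stage $s$ has at most $Bt$ successful subcalls. Each failed subcall finds $t^s$ new edges, so by the restart rule there are at most $t$ of them. At most one subcall is abandoned. The stage therefore has at most $2Bt$ subcalls and makes at most $2BA_st^{s+1}$ probes. Since $t\geq2$ and $A_s\leq A_{q-1}$, stages $0$ through $s$ of an attempt make at most
\[ 4BA_{q-1}t^{s+1} \]
probes in total.

An attempt that ends with a restart in stage $s$ has found at least $t^{s+1}$ new edges. It thus makes at most $4BA_{q-1}$ probes per edge found. The whole call finds at most $t^q$ new edges, so all such attempts together make at most $4BA_{q-1}t^q$ probes. The last attempt also makes at most $4BA_{q-1}t^q$ probes.

It remains to bound the final step, which is executed at most once. Let $k_F$ be the number of known edges inside $Z\cup F$ when the call ends. By the assumption on smaller $j$, the run on the link of $F$ makes at most $c_{j-1}(k_F+1)$ probes, even if it is abandoned. An edge with $|e\setminus Z|>q$ is counted in no $k_F$. An edge with $|e\setminus Z|\leq q$ is counted for at most
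\[ (Bt)^{q-|e\setminus Z|}\leq(Bt)^q\,t^{-|e\setminus Z|} \]
sets $F$, because $|U|\leq Bt$. Using \eqref{weighteq},
\[ \sum_F(k_F+1)\leq(Bt)^q\bigl(W(Z)+1\bigr)\leq3r(Bt)^q. \]
The total number of probes is at most
\[ \bigl(8BA_{q-1}+3rB^qc_{j-1}\bigr)t^q\leq9BA_{q-1}t^q=A_qt^q. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{coverthm}]
Every edge has at least $j\geq1$ vertices, so $\emptyset$ is $(j-1)$-complete. When the scale is chosen we have $W(\emptyset)\leq|K|t^{-j}\leq1$. Each call made by $\Solve_j$ is therefore admissible. A failed call finds new edges, so some call eventually succeeds. Then $\emptyset$ is $j$-complete, which means that all edges are known.

A failed call with scale $t$ finds $t^j$ new edges and makes at most $A_jt^j$ probes. At any moment, the failed calls so far have thus made at most $A_j|K|$ probes. For the current call, the minimality of $t$ gives $t^j\leq2^j(|K|+1)$. The total is at most $2^{j+1}A_j(|K|+1)$, and
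\[ 2^{j+1}A_j=6r(198r^3)^jc_{j-1}\leq(6r)^{4j}c_{j-1}=c_j. \qedhere \]
\end{proof}

When $\Solve_r$ ends, its clean probes cover every $r$-set that is not an edge. Otherwise the same answers would be valid with that set added as an unknown edge, contradicting the theorem. So the procedure meets the covering goal $F_{h^*}(\hat S)=\alpha$.

\subsection{Learning and Covering Together}

\begin{thm}\label{mainthm}
Let $c_r=(6r)^{2r(r+1)}$. For every class $H$ of $r$-uniform hypergraphs and all weights $\pi$, there is a deterministic algorithm that identifies any target $h^*\in H$ with at most
\[ \log_2\frac1{\pi(h^*)}+2rd+c_r(d+1) \]
edge-detecting queries, where $d=|h^*|$.
\end{thm}

\begin{proof}
Run $\Solve_r$ from $K=\emptyset$, and carry out each probe as in Lemma \ref{probelma}. By Theorem \ref{coverthm}, it ends with $K=h^*$ after at most $c_r(d+1)$ probes. Exactly $d$ of them return an edge. The weight of the version space starts at no more than one, never increases, and never falls below $\pi(h^*)$. The logarithmic terms in Lemma \ref{probelma} therefore sum to at most $\log_2(1/\pi(h^*))$.
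\end{proof}

Combining Theorem \ref{mainthm} with \eqref{codeeq} and $2r+4\leq c_r$ gives the Du--Hwang bound for every $r$.

\begin{cor}\label{dhcor}
In any $r$-uniform host with $N$ edges, an unknown number $d\geq1$ of defective edges can be found deterministically with at most $d\,(\log_2(N/d)+3c_r)$ queries.
\end{cor}

For fixed $r$ and $N/d\to\infty$, the optimal number of queries is therefore $(1+o(1))\log_2\binom Nd$, whatever the structure of the host. General classes and distributions are handled in the same way. The lower bounds below hold because the answer sequences of a deterministic algorithm form a binary prefix code.

\begin{cor}
If every member of $H$ has at most $d$ edges, the optimal worst case number of queries lies between $\log_2|H|$ and $\log_2|H|+2c_r(d+1)$. If $h^*$ is drawn from any known distribution on $r$-uniform hypergraphs with entropy $\eta$ bits, the optimal expected number of queries lies between $\eta$ and $\eta+2c_r(\mathbb E|h^*|+1)$.
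\end{cor}

Theorem \ref{mainthm} makes no claim about running time for an arbitrary class. For fixed $r$, however, the algorithm of Corollary \ref{dhcor} runs in time polynomial in $n$ and $N$. The partition in Lemma \ref{gainlma}(c) can be found by the method of conditional expectations. A probe returns the first defective edge in $S$ in colexicographic order. Each of its possible outcomes therefore includes certain host edges, excludes certain others, and leaves the rest free. Under \eqref{prioreq}, the weight of such an outcome is a sum of at most $N+1$ explicit terms, one for each value of $|h|$.

\section{Negative Results}

\subsection{Dependence on the Edge Size}
\label{rsec}

One might hope that a single constant in \eqref{dheq} works for all $r$, at least when $d$ is large. It does not. A \emph{Tur\'an system} is an $r$-uniform hypergraph in which every set of $r+1$ vertices contains an edge. Pikhurko \cite{pikhurko} proved that there is an absolute constant $\mu$ such that, for all $n>r$, some Tur\'an system on $n$ vertices has at most $\mu\binom nr/(r+1)$ edges.

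\begin{thm}
Suppose that \eqref{dheq} queries suffice for all $r$-uniform hosts and all sufficiently large $d$, with $d$ known to the learner. Then $c=\Omega(r)$ as $r\to\infty$.
\end{thm}

\begin{proof}
Take the complete host, so $N=\binom nr$, and let $T$ be a Tur\'an system as above. Put $d=|T|+1$. Since $N\geq r+1$, we have $N/d\geq(r+1)/(\mu+1)$. Also $|T|\geq\lfloor n/(r+1)\rfloor$, so $d$ is large when $n$ is.

Consider the $N-d+1$ targets $T\cup\{e\}$ with $e\notin T$, and answer every query according to $T$. All these targets agree on sets with more than $r$ vertices and on sets with fewer than $r$ vertices. A query with exactly $r$ vertices eliminates at most one of them. So $N-d$ queries are needed, and
\[ c\geq N/d-1-\log_2(N/d)=\Omega(r). \qedhere \]
\end{proof}

The answers in this proof are fixed in advance. It therefore also shows that $GCC$ can be $\Omega(rd)$.

\subsection{Edges of Different Sizes}

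Our induction relies on the fact that no known edge is smaller than an unknown one. Without uniformity, \eqref{dheq} fails even for two consecutive edge sizes. The construction is due to Angluin and Chen \cite{acgraph,achyper}, and we restate it for edge search.

\begin{thm}[Angluin and Chen]
For every $r\geq3$ and infinitely many $d$, there is a host with $N=O(d^{3/2})$ edges, each of size $r-1$ or $r$, in which finding $d$ defective edges takes $\Omega(d^{3/2})$ queries.
\end{thm}

\begin{proof}
Take three disjoint groups of $k$ vertices and a further set $Y$ of $r-3$ vertices. A small edge consists of $Y$ and two vertices from one group. A large edge consists of $Y$ and one vertex from each group. The defective edges are all the small edges and one of the $k^3$ large edges, so $d=3\binom k2+1$.

A query that contains two large edges also contains a small edge, and its answer is positive for every such target. A negative answer to a query with no small edge thus eliminates at most one target. Hence $k^3-1$ queries are needed in the worst case.
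\end{proof}

\section{Future Work}

The best constant in \eqref{dheq} lies between $\Omega(r)$ and $r^{O(r^2)}$. We do not know whether it is polynomial in $r$, and our value is too large for practical use. For edge sizes between $r-\Delta$ and $r$, the lower bound of \cite{achyper} suggests that the right overhead is of order $d^{1+\Delta/2}$. Our argument does not give this, since it needs the cost of a link to be linear in its number of edges. It would also be useful to know whether the counting bound can be approached this closely with few rounds of queries, and what replaces it when answers are noisy.

\begin{small}
\begin{thebibliography}{99}

\bibitem{abm} H.~Abasi, N.~H. Bshouty, and H.~Mazzawi. On exact learning monotone DNF from membership queries. In \emph{ALT}, 2014.

\bibitem{matching} N.~Alon, R.~Beigel, S.~Kasif, S.~Rudich, and B.~Sudakov. Learning a hidden matching. \emph{SIAM Journal on Computing}, 33, 2004.

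\bibitem{achyper} D.~Angluin and J.~Chen. Learning a hidden hypergraph. \emph{JMLR}, 7:2215--2236, 2006.

\bibitem{acgraph} D.~Angluin and J.~Chen. Learning a hidden graph using $O(\log n)$ queries per edge. \emph{Journal of Computer and System Sciences}, 74, 2008.

\bibitem{bhw} E.~Balkanski, O.~Hanguir, and S.~Wang. Learning low degree hypergraphs. In \emph{COLT}, 2022.

\bibitem{cfs} H.~Chang, H.-L. Fu, and C.-H. Shih. Learning a hidden uniform hypergraph. \emph{Optimization Letters}, 12, 2018.

\bibitem{chenhwang} T.~Chen and F.~K. Hwang. A competitive algorithm in searching for many edges in a hypergraph. \emph{Discrete Applied Mathematics}, 155, 2007.

\bibitem{damaschke} P.~Damaschke. A tight upper bound for group testing in graphs. \emph{Discrete Applied Mathematics}, 48, 1994.

\bibitem{duhwang} D.-Z. Du and F.~K. Hwang. \emph{Combinatorial Group Testing and Its Applications}. World Scientific, 1993.

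\bibitem{dyachkov} A.~G. D'yachkov, I.~V. Vorobyev, N.~A. Polyanskii, and V.~Yu. Shchukin. On multistage learning a hidden hypergraph. arXiv:1601.06705, 2016.

\bibitem{emonts} J.~Emonts. \emph{Searching for Many Defective Edges in Hypergraphs}. PhD thesis, RWTH Aachen, 2013.

\bibitem{gm} E.~N. Gilbert and E.~F. Moore. Variable-length binary encodings. \emph{Bell System Technical Journal}, 38, 1959.

\bibitem{gls} M.~Gonen, M.~Langberg, and A.~Sprintson. Group testing on general set-systems. In \emph{ISIT}, 2022.

\bibitem{gk} V.~Grebinski and G.~Kucherov. Reconstructing a Hamiltonian cycle by querying the graph: Application to DNA physical mapping. \emph{Discrete Applied Mathematics}, 88:147--165, 1998.

\bibitem{issc} A.~Guillory and J.~Bilmes. Interactive submodular set cover. In \emph{ICML}, 2010. arXiv:1002.3345.

\bibitem{hanneke} S.~Hanneke. The cost complexity of interactive learning. Manuscript, 2006.

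\bibitem{hegedus} T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. In \emph{COLT}, 1995.

\bibitem{hwang} F.~K. Hwang. A method for detecting all defective members in a population by group testing. \emph{Journal of the American Statistical Association}, 67, 1972.

\bibitem{johann} P.~Johann. A group testing problem for graphs with several defective edges. \emph{Discrete Applied Mathematics}, 117, 2002.

\bibitem{kmz} S.~Kannan, C.~Mathieu, and H.~Zhou. Near-linear query complexity for graph inference. In \emph{ICALP}, 2015.

\bibitem{pikhurko} O.~Pikhurko. Constructions of Tur\'an systems that are tight up to a multiplicative constant. \emph{Advances in Mathematics}, 2025.

\bibitem{triesch} E.~Triesch. A group testing problem for hypergraphs of bounded rank. \emph{Discrete Applied Mathematics}, 66, 1996.

\end{thebibliography}
\end{small}

\end{document}
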